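# The Cost of Inferring Average Beliefs from an Automated Market Maker

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurately the budget-weighted average belief of myopic traders can be inferred from the limiting price of a binary prediction market. The designer knows the traders' total budget. She may use any cost function whose worst-case loss is at most $\lambda$ times this total, and any rule for turning the limiting price into an estimate. Error is measured in the worst case over beliefs, individual budgets and trading orders. With log utility, the optimal error is exactly $1/2-\lambda$ for $\lambda\le 2/7$, and it vanishes if and only if $\lambda\ge1$. As $\lambda$ rises to 1, it is asymptotic to $(1-\lambda)/(4\log\frac1{1-\lambda})$. The lower bound $1/2-\lambda$ uses beliefs close to 0 and 1. It holds in arbitrarily large markets with equal budgets, even if the designer fixes the order of trade. The exact formula extends to unknown relative risk aversion between 1 and $R$ when $\lambda\le 2/(2R+5)$.

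**Keywords** Prediction markets · Automated market makers · Worst-case loss · Minimax inference

## 1 Introduction

An organization that runs a prediction market through an automated market maker is buying information. It commits to a schedule of prices, accepts the possibility of a bounded loss, and hopes in return to learn what the participants think. It is natural to ask how much can be learned for a given loss.

Sethi and Vaughan (2016) study such a market with risk-averse traders who have different priors and trade repeatedly. They prove that the price converges to a limit $\bar\pi$. In simulations with random arrivals and the logarithmic market scoring rule (LMSR) of Hanson (2003), they find that

$$\bar\pi\approx\frac{\mu+\lambda p_0}{1+\lambda}. \tag{1}$$

Here $\mu$ is the budget-weighted average belief, $p_0$ is the initial price, and $\lambda$ is the market maker's worst-case loss as a fraction of the traders' total budget. They propose solving (1) for $\mu$.

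There are two ways in which one might improve on this proposal: use a better formula, or use a better cost function. We optimize over both. Let $E(\lambda)$ be the infimum of the errors that can be guaranteed from the limiting price, over all beliefs, budgets and orders, when traders are myopic and have log utility. We show that

$$E(\lambda)=\tfrac12-\lambda\ \ \text{ for } 0<\lambda\le\tfrac27,\qquad\quad E(\lambda)\sim\frac{1-\lambda}{4\log\frac{1}{1-\lambda}}\ \ \text{ as }\lambda\uparrow1,$$

and that $E(\lambda)=0$ exactly when $\lambda\ge1$. We do not determine the exact value between $2/7$ and $1$.

A designer who ignores the market and guesses $1/2$ already has error at most $1/2$. So in the first range, each dollar that she puts at risk reduces her worst-case error about the dollar-weighted sum of beliefs by exactly one dollar. This range contains the subsidy levels of all the five-trader simulations of Sethi and Vaughan. To drive the error to zero, she must risk as much as all the traders own.

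The obstacle is that a few optimists who buy after pessimists have depressed the price can have the same effect as many optimists who buy first. The designs that approach our bounds limit this by holding the price almost constant for as long as the subsidy permits. The main work is to prove that they succeed for every population, however often its members return to rebalance.

Our question draws on two lines of research. The first concerns market-clearing prices. With log utility, the clearing price equals $\mu$ (Pennock 1999; Wolfers and Zitzewitz 2006). With risk neutrality, Manski (2006) showed that it only confines the mean belief to an interval. We adopt his approach of asking which means are consistent with a price. In our setting the ambiguity comes from the trading mechanism, since log utility would otherwise remove it.

The second line concerns market makers. Chen and Pennock (2007) study the tradeoff between loss and liquidity. Othman and Sandholm (2010) show that the final price depends heavily on the order in which risk-neutral traders make a single visit, and the examples behind our lower bounds build on that effect. Dudík et al. (2017) bound the bias caused by the market maker when traders have exponential utility. There are then no wealth effects, and the bias vanishes as the subsidy shrinks, whereas our error rises to $1/2$.

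Closest to our setting, Yu et al. (2022) extend the convergence theorem to many outcomes, study the effect of order in large populations, and give a heuristic that outperforms (1) numerically. Huang et al. (2026) analyze aggregation and first-mover effects with two traders. To our knowledge, no earlier work determines the best accuracy available from all cost functions with a given loss.

## 2 The Model

We use the model of Sethi and Vaughan, written in terms of state-contingent wealth. A security pays one dollar in state 1 and nothing in state 0. Trader $i\in\{1,\dots,n\}$ assigns probability $p_i\in(0,1)$ to state 1 and has budget $y_i>0$. We choose units so that $\sum_i y_i=1$, and set $\mu=\sum_i y_ip_i$. One trader visits the market in each period.

**Assumption 1** For some $M$, every block of $M$ consecutive periods contains a visit by every trader.

The market state $q_t$ is the net quantity sold by the market maker, with $q_0=0$. Moving the state from $q$ to $q'$ costs $C(q')-C(q)$, and the price is $\pi_t=C'(q_t)$.

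**Assumption 2** $C$ is convex and continuously differentiable, with $C(0)=0$, $0\le C'\le1$ and $0<C'(0)<1$. Its worst-case loss $L(C)=\sup_q\max\{q-C(q),-C(q)\}$ is finite.

The condition $C'\le1$ is harmless, since capping the slope at 1 changes neither the trades nor the loss. The cost functions that we construct are infinitely differentiable and strictly convex.

Write $x_i$ and $z_i$ for trader $i$'s wealth in states 1 and 0. Both start at $y_i$ and must remain non-negative. Their sums over traders are

$$X(q)=1+q-C(q),\qquad Z(q)=1-C(q),$$

and neither exceeds $1+L(C)$. On each visit the trader maximizes $p_iu_i(x_i)+(1-p_i)u_i(z_i)$.

**Assumption 3** Each $u_i$ is smooth, increasing and strictly concave on $(0,\infty)$, with $u_i'(0+)=\infty$.

Let $\operatorname{odds}(p)=p/(1-p)$. Define the trader's *reservation price* $\psi_i$ by

$$\operatorname{odds}(\psi_i)=\operatorname{odds}(p_i)\,\frac{u_i'(x_i)}{u_i'(z_i)}. \tag{2}$$

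Her optimal trade is unique, leaves both wealth levels positive, and ends where the market price equals $\psi_i$. Hence the state always lies in the open intervals

$$G=\{q:0<C'(q)<1\},\qquad D=\{q\in G: X(q)>0,\ Z(q)>0\}.$$

On $G$, the function $X$ is strictly increasing and $Z$ is strictly decreasing.

Relabeling the two states replaces $C(q)$ by $q+C(-q)$ and $p_i$ by $1-p_i$, and exchanges the roles of $X$ and $Z$. We refer to this as *symmetry*.

Parts 1 and 2 of the next lemma are essentially Lemma 3 and Theorem 1 of Sethi and Vaughan; see also Yu et al. (2022). A short proof is included, along with all the others, in the Appendix. Bars denote limits.

**Lemma 1**

1. *The price $\pi_t$ lies weakly between $\pi_{t-1}$ and the reservation price with which the period $t$ trader arrives.*
2. *Prices, states and portfolios converge. The limiting wealth levels are positive, and every trader's limiting reservation price is $\bar\pi$.*
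3. *With all else fixed, $\bar\pi$ is continuous in $(p_1,\dots,p_n)$.*

A *design* is a pair $(C,g)$, where $g$ is an arbitrary real function of the limiting price. Its *error* is the supremum of $|g(\bar\pi)-\mu|$ over all $n$, budgets, beliefs and orders, with $u_i=\log$. We define $E(\lambda)$ as the infimum of the error over designs with $L(C)\le\lambda$.

For $R\ge1$, define $E_R(\lambda)$ in the same way, but let the supremum also range over all utilities with $1\le -wu_i''(w)/u_i'(w)\le R$. Thus $E_1=E$.

## 3 Examples

Label each trader an optimist or a pessimist. In the *all-in path*, an optimist buys on her first visit until $Z$ has fallen by her budget. A pessimist sells on her first visit until $X$ has fallen by her budget. Nobody trades on later visits. Confident traders end up close to this path, even though they are risk averse and may rebalance forever.

**Lemma 2** *Fix $C$, the budgets, the utilities and the order. Suppose that the all-in path exists within $G$ and ends at $q^\circ$. If optimists have belief $1-\eta$ and pessimists have belief $\eta$, then $\bar q\to q^\circ$ as $\eta\to0$.*

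For the examples we use the dollar units of Sethi and Vaughan's simulations. The market maker is the LMSR, $C(q)=b\log\frac{1+e^{q/b}}2$, with $b=20$. There are five traders, each with a budget of 15.

**Example 1** Four pessimists make their first visits before a single optimist. They lower the price to $e^{-3}/2$, and she then multiplies $1-\pi$ by $e^{-3/4}$. As $\eta\to0$,

$$\mu\to0.2,\qquad \bar\pi\to1-(1-e^{-3}/2)e^{-3/4}\approx0.54.$$

Formula (1) predicts a price of about $0.25$.

**Example 2** Four optimists precede a single pessimist. By symmetry, $\mu\to0.8$ and $\bar\pi$ tends to about $0.46$.

The limiting price ranks these two populations in the wrong order. We next show that a similar difficulty arises for every cost function whose loss is less than half the total budget.

## 4 Indistinguishable Beliefs

For $q\in D$, define

$$\mu_-(q)=C(q)-C(-Z(q)),\qquad \mu_+(q)=C(X(q)).$$

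For a cost function with $0<C'<1$, these are the budget shares of optimists that bring the all-in path to $q$ when the optimists move last and first, respectively.

**Proposition 1** *Fix $C$, a common utility function, $q\in D$ and $\gamma>0$. For all sufficiently large $n$, and every order of $n$ traders with equal budgets, there are two belief profiles with limiting price exactly $C'(q)$. One has $\mu\le\mu_-(q)+\gamma$, and the other has $\mu\ge\mu_+(q)-\gamma$.*

If prices can reach zero, a large group of pessimists may stop selling before they have spent their budgets. The proof handles this by placing a few optimists among them, which keeps the price just above zero. A continuity argument then makes the two limiting prices exactly equal, so that no regularity of $g$ is needed. Taking $q=0$ gives our first bound.

**Theorem 1** *For every design $(C,g)$ and every common utility satisfying Assumption 3,*

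$$\sup|g(\bar\pi)-\mu|\ \ge\ \frac{C(1)+C(-1)}2\ \ge\ \frac12-L(C).$$

*This holds even if the supremum is restricted to equal budgets, to $n$ above any given threshold, and to one prescribed order for each $n$.*

For the LMSR with initial price $1/2$ and loss $\lambda$, the middle expression is $b\log\cosh(1/(2b))$, where $b=\lambda/\log2$. It exceeds $0.08$ at $\lambda=1$. To guarantee an error of $0.01$, this market maker would have to risk more than eight times the traders' total budget.

## 5 Small Subsidies

To match Theorem 1 we need a constraint on portfolios that survives any amount of rebalancing. It comes from the fact that a trader's expected utility never falls.

**Lemma 3** *Consider a trader whose relative risk aversion is at least 1. Suppose that she weakly prefers $(x',z')$ to $(x,z)$, and let $\psi'$ and $\psi$ be the corresponding reservation prices. Then*

$$z'\ge z\min\Big\{1,\frac{\operatorname{odds}(\psi')}{\operatorname{odds}(\psi)}\Big\},\qquad x'\ge x\min\Big\{1,\frac{\operatorname{odds}(\psi)}{\operatorname{odds}(\psi')}\Big\}.$$

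For $0<b\le\lambda/\log2$, let

$$C_b(q)=\frac b2\log\Big(e^{q/b}+e^{-2\lambda/b}(e^{q/b}-1)^2\Big). \tag{3}$$

Every member of this family has worst-case loss $\lambda$. The largest $b$ gives the LMSR. As $b\to0$, the market maker comes to quote the price $1/2$ until its position reaches $\pm2\lambda$. This resembles concentrated liquidity in decentralized exchanges (Adams et al. 2021).

The price determines $\bar q$. Let $\xi$ be the point of $[-\lambda,\lambda]$ nearest to $\bar q/2$, and use the estimate $g(\bar\pi)=1/2+\xi$.

**Theorem 2** *If $R\ge1$ and $0<\lambda\le2/(2R+5)$, then $E_R(\lambda)=1/2-\lambda$. The design just described approaches this error as $b\to0$.*

The proof adds up wealth in state 0. Suppose that the limiting price is about $1/2$ or higher. By Lemma 3, each trader then keeps at least about $(1-p_i)y_i$ in that state. The traders also hold an additional amount of about $\lambda$, for one of two reasons.

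If the market ever reached its lower position limit, it was taken there by first-time visitors, who collected the subsidy and still hold it. If it never did, then every pessimist was able to sell at about $1/2$ or better. When $\mu$ is small, this earns them at least as much.

In the examples of Section 3, $\lambda\approx0.185$. The best guarantee with that subsidy is therefore about $0.315$, both for log utility and for unknown relative risk aversion between 1 and 2.

## 6 Large Subsidies

Theorem 1 leaves open the possibility that a subsidy of half the total budget removes the error. To rule this out, we compare a divided population with a unanimous one. Utility is logarithmic throughout this section.

**Proposition 2** *Let $0<\varepsilon<1/4$. If a design with $L(C)\le\lambda$ has error at most $\varepsilon$, then*

$$(1+\lambda)^{1+2\varepsilon}\ \ge\ \frac{2\,(4\varepsilon)^{2\varepsilon}}{1+4\varepsilon}.$$

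*In particular, $1-\lambda\le4\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.*

For instance, no design achieves an error of $0.01$ unless $\lambda>0.78$.

The proof shows that accuracy limits how fast the price may rise, and that the limit loosens as the traders run out of money. This suggests a matching design. Its price is nearly constant for moderate $q$, and is roughly $\frac12+\frac{2\varepsilon}{2-q}$ as $q$ approaches the largest position that the traders can afford. The estimate is

$$g(\bar\pi)=\begin{cases}1-(1-\bar\pi)Z(\bar q)&\text{if }\bar q\ge0,\\ \bar\pi X(\bar q)&\text{if }\bar q<0.\end{cases} \tag{4}$$

**Proposition 3** *As $\varepsilon\to0$, there are smooth, strictly convex cost functions with $1-L(C)=(4+o(1))\,\varepsilon\log(1/\varepsilon)$ for which (4) has error at most $(1+o(1))\,\varepsilon$.*

The estimate (4) would be exact if every trader's final portfolio were worth her budget at the limiting price. The danger is that some trader becomes rich by repeatedly trading against price fluctuations. We exclude this by showing that the total variation of the price is small, uniformly over populations and orders. The two propositions then combine to give the following result.

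**Theorem 3** *$E(\lambda)=0$ if and only if $\lambda\ge1$. As $\lambda\uparrow1$,*

$$E(\lambda)=(1+o(1))\,\frac{1-\lambda}{4\log\frac1{1-\lambda}}.$$

## 7 Conclusions

The approximation (1) performs well in the simulations for which it was proposed. With a moderate subsidy, however, no change of formula or cost function turns it into an accurate guarantee for all populations. For myopic log-utility traders we have found the best guarantee exactly when the subsidy is at most $2/7$ of the total budget. We have also found it asymptotically as the subsidy approaches the whole budget.

The exact value of $E$ between these two regimes remains open. Our lower bounds also leave three routes to better inference. They use highly confident traders, so restrictions on beliefs may help. They concern the worst case, and do not bound the expected error under random arrivals. Finally, they apply to the limiting price, and a designer who studies individual transactions has more to work with.

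## Appendix

**Proof of Lemma 1** A purchase raises $x_i$ and lowers $z_i$. It therefore lowers $\psi_i$ while weakly raising the market price, and it ends where the two meet. Sales are symmetric. This proves part 1.

It follows that all market and reservation prices lie in the interval spanned by $C'(0),p_1,\dots,p_n$. Expected utility never falls, so $y_i\le\max\{x_i,z_i\}\le1+L(C)$. By (2) and Assumption 3, portfolios stay in a compact subset of $(0,\infty)^2$.

Suppose that a trade takes a portfolio $v$ to $v'$, and let $U$ be the trader's expected utility. Since $X$ and $Z$ are concave, trading half the quantity would give at least $(v+v')/2$ in each state. Optimality therefore gives

$$U(v')-U(v)\ge2U\big(\tfrac{v+v'}2\big)-U(v)-U(v').$$

Utility gains are summable over time. By strict concavity and compactness, trade sizes tend to zero, and so $\pi_t-\pi_{t-1}\to0$.

For $t\ge M$, let $J_t$ be the interval spanned by the reservation prices. It contains $\pi_t$, and the intervals are nested by part 1. Each reservation price is one of the last $M$ market prices, so the length of $J_t$ tends to zero. Hence $J_t$ shrinks to a point $\bar\pi$.

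All limit points of a trader's portfolio have the same utility and the same reservation price. The reservation price is strictly monotone along an indifference curve, so the limit point is unique. Since $q_t=\sum_i(x_i-z_i)$, part 2 follows.

Each optimal trade is the unique zero of a strictly decreasing derivative, which depends continuously on the trader's belief, her portfolio and the state. So for fixed $t$, the endpoints of $J_t$ are continuous in beliefs. Thus $\bar\pi$ is both an infimum and a supremum of continuous functions, which proves part 3. □

**Proof of Lemma 2** Mark quantities on the all-in path by $\circ$. We first show by induction that, for each fixed $t$, the state and portfolios converge to their all-in values as $\eta\to0$.

By symmetry, suppose that the period $t$ trader $i$ is an optimist, on either a first or a later visit. Feasibility gives

$$Z(q_t)\ge Z(q_{t-1})-z_{i,t-1}\longrightarrow Z(q_t^\circ).$$

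Hence $\limsup q_t\le q_t^\circ$, and $\pi_t$ is bounded away from 1. Since $x_{i,t}\le1+L(C)$, equation (2) forces $u_i'(z_{i,t})\to\infty$. So $z_{i,t}\to0$ and $q_t\to q_t^\circ$, which completes the induction.

On her first visit, an optimist could have stopped at $q_t^\circ-\tau$ for any small fixed $\tau>0$. This would have left $z_i$ bounded away from zero and $x_i\ge x_i^\circ-\tau-o(1)$, where $x_i^\circ$ is her final all-in wealth. Her utility never falls afterwards, so

$$u_i(x_i^\circ-\tau)-o(1)\le(1-\eta)u_i(\bar x_i)+\eta\,u_i(1+L(C)).$$

Thus $\liminf\bar x_i\ge x_i^\circ$. On the all-in path the optimists end up holding all of $X(q^\circ)$, so $\liminf X(\bar q)\ge X(q^\circ)$. Symmetrically, $\liminf Z(\bar q)\ge Z(q^\circ)$. The strict monotonicity of $X$ and $Z$ on $G$ gives $\bar q\to q^\circ$. □

**Proof of Proposition 1** Symmetry exchanges $\mu_-$ and $1-\mu_+$, so it suffices to construct the first profile. Choose $q'>q$ in $D$ with $\mu_-(q')<\mu_-(q)+\gamma/2$.

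A *route* is a finite sequence of states in $G$, starting at 0. An upward leg from $s$ to $s'$ costs $Z(s)-Z(s')$, and a downward leg costs $X(s)-X(s')$. We construct a route to $q'$ whose total cost is 1 and whose upward cost is less than $\mu_-(q)+\gamma/2$.

Put $r=-Z(q')$. Then $r<\min\{0,q'\}$, because $q'-r=X(q')>0$. If $C'(r)>0$, use the route $0,r,q'$. Its total cost is $1-X(r)+Z(r)-Z(q')=1$, and its upward cost is $\mu_-(q')$.

Otherwise, let $r_0$ be the largest zero of $C'$. Then $r\le r_0<\min\{0,q'\}$ and $C(r_0)=C(r)$. Take $s$ slightly above $r_0$, a large integer $K$, and $\delta=(s-r)/K$. Go from 0 to $s$, make $K$ round trips to $s+\delta$, and then go to $q'$. Each round trip costs $\delta$, so the total cost is $1-s-Z(q')+K\delta=1$. The upward cost is at most

$$C(q')-C(s)+(s-r)C'(s+\delta),$$

which tends to $\mu_-(q')$ as $s\downarrow r_0$ and $K\to\infty$. This gives the required route.

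Fix the route. For large $n$, round its leg costs to positive multiples of $1/n$ that sum to 1, with errors $O(1/n)$. Both $X$ and $Z$ map $G$ homeomorphically onto open intervals. So for large $n$, the rounded costs define a route that ends above $q$ and has upward cost below $\mu_-(q)+\gamma/2$.

Divide this route into $n$ steps of cost $1/n$. Label the $j$th distinct trader to appear an optimist if the $j$th step is upward, and a pessimist otherwise. By Lemma 2, a small $\eta$ gives a profile with $\bar\pi\ge C'(q)$ and $\mu\le\mu_-(q)+\gamma$.

Now give every trader the belief $\eta\le\gamma$. For small $\eta$, this profile has $\bar\pi\le C'(q)$. Otherwise, along a sequence $\eta\to0$, equation (2) would force every $\bar x_i\to0$, although $X(\bar q)>X(q)>0$.

Since $\mu_-(q)\ge0$, both profiles satisfy $\mu\le\mu_-(q)+\gamma$, and so does every profile on the segment between them. By part 3 of Lemma 1, one of these has $\bar\pi=C'(q)$. □

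**Proof of Theorem 1** We have $\mu_-(0)=-C(-1)$ and $\mu_+(0)=C(1)$. Proposition 1 gives two profiles with the same estimate whose means differ by at least $C(1)+C(-1)-2\gamma$. On one of them the error is at least half of this. Let $\gamma\to0$, and note that $C(1)\ge1-L(C)$ and $C(-1)\ge-L(C)$. □

**Proof of Lemma 3** The hypothesis on risk aversion says that $wu'(w)$ is non-increasing. If $z'<z$, then $x'>x$, and so

$$\frac{\operatorname{odds}(\psi')}{\operatorname{odds}(\psi)}=\frac{u'(x')}{u'(x)}\cdot\frac{u'(z)}{u'(z')}\le\frac{z'}z.$$

This proves the first inequality. The second is symmetric. □

**Proof of Theorem 2** The lower bound is Theorem 1. For the upper bound, define $c\ge0$ by $2\cosh(c/b)=e^{\lambda/b}$. Then (3) can be written as

$$C_b(q)=\frac b2\log\big(1+e^{(q+2c)/b}\big)+\frac b2\log\big(1+e^{(q-2c)/b}\big)-\lambda.$$

So $C_b$ is strictly convex, $C_b(q)-q/2$ is even and non-negative, and $L(C_b)=\lambda$. Also $c\to\lambda$ as $b\to0$.

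Fix $\ell\in(0,\lambda)$, and put $\pi_-=C_b'(-2\ell)$ and $\theta=\operatorname{odds}(\pi_-)<1$. Then $\theta\to1$ as $b\to0$. We shall prove that

$$\mu\ge\ell+\xi-2(\theta^{-2}-1). \tag{5}$$

Together with its symmetric counterpart, this gives $|\mu-\frac12-\xi|\le\frac12-\ell+2(\theta^{-2}-1)$. Letting $b\to0$ and then $\ell\uparrow\lambda$ proves the theorem.

Inequality (5) is immediate if $\xi\le-\ell$ or $\mu\ge2\lambda$, so assume that neither holds. Then $\operatorname{odds}(\bar\pi)\ge\theta$ and $Z(\bar q)\le1-\bar q/2\le1-\xi\le2$. It therefore suffices to show that

$$Z(\bar q)\ge\theta^2(1-\mu+\ell). \tag{6}$$

Lemma 3, applied to the initial and limiting portfolios, gives

$$\bar z_i\ge\theta y_i\min\Big\{1,\frac{1-p_i}{p_i}\Big\}\ge\theta y_i(1-p_i). \tag{7}$$

*Case 1: $q_t\le-2\ell$ for some $t$.* Call a period a *record* if it ends at a state lower than all earlier states. By part 1 of Lemma 1, a returning trader leaves the price between two earlier prices. Since $C_b$ is strictly convex, records are set only on first visits.

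A trader who sets a record leaves with $z_i=y_i+d_i$, where $d_i$ is at least the resulting fall in the running minimum of $C_b(q_t)$. Summing over these traders,

$$\sum_i d_i\ge-C_b(-2\ell)\ge2\ell\pi_-\ge\theta\ell.$$

Each of them leaves at odds below 1, so Lemma 3 gives $\bar z_i\ge\theta(y_i+d_i)$. Adding (7) for the remaining traders proves (6).

*Case 2: $q_t>-2\ell$ for all $t$.* We claim that whenever $p_i\le1/2$,

$$\bar z_i\ge\theta^2y_i\Big(1+\frac{1-2p_i}R\Big). \tag{8}$$

If $p_i\ge\pi_-$, the factor in parentheses is at most $2(1-\pi_-)\le1/\theta$, so (7) suffices.

Suppose that $p_i<\pi_-$. Let $(x^*,z^*)$ be the portfolio that $i$ would choose with wealth $y_i$ at the fixed price $\pi_-$. Its reservation price is $\pi_-$, and $x^*<z^*$.

Her actual first trade ends at some price $\pi\ge\pi_-$. At this price the resulting portfolio is worth at least $y_i$, by convexity of $C_b$. By (2), it is optimal among all portfolios of no greater value. At the same price, $(x^*,z^*)$ is worth at most $y_i$. So from then on she weakly prefers her portfolio to $(x^*,z^*)$, and Lemma 3 gives $\bar z_i\ge z^*$.

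Put $\kappa=((1-p_i)/p_i)^{1/R}$. Since $w^Ru_i'(w)$ is non-decreasing,

$$\theta\kappa^R=\frac{u_i'(x^*)}{u_i'(z^*)}\le\Big(\frac{z^*}{x^*}\Big)^R,$$

and hence $\theta x^*\le z^*/\kappa$. The budget equation $\theta x^*+z^*=(1+\theta)y_i$ now gives

$$z^*\ge\theta y_i\frac{2\kappa}{1+\kappa}=\theta y_i\Big(1+\tanh\frac{\operatorname{artanh}(1-2p_i)}R\Big).$$

Concavity of $\tanh$ on $[0,\infty)$ yields (8).

Let $f(p)=1-p+(1-5p/4)/R$. We have $f(p)\le1+(1-2p)/R$, because $R\ge1$. We also have $f(p)\le(1-p)/p$. Indeed, $(1-3p/2)^2\ge0$ implies

$$\frac{1-p}p-(1-p)=\frac{(1-p)^2}p\ge\max\Big\{0,\,1-\frac{5p}4\Big\}.$$

Thus (7) and (8) give $\bar z_i\ge\theta^2y_if(p_i)$ for every trader. As $f$ is affine, $Z(\bar q)\ge\theta^2f(\mu)$. Finally, $\mu<2\lambda$ and $\lambda\le2/(2R+5)$ imply $(1-5\mu/4)/R\ge\lambda$. This proves (6). □

**Proof of Proposition 2** By symmetry, assume that $C'(0)\le1/2$. Define $P$ on $D$ by

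$$\operatorname{odds}(P(q))=\operatorname{odds}(C'(q))\,\frac{X(q)}{Z(q)}.$$

This function is strictly increasing. Suppose that all traders have the belief $p=P(q)$. Then (2) reads $\operatorname{odds}(p)\,\bar z_i=\operatorname{odds}(\bar\pi)\,\bar x_i$. Summing over $i$ gives $P(\bar q)=p$, so $\bar q=q$. Hence $g(C'(q))\ge P(q)-\varepsilon$.

Proposition 1 gives $g(C'(q))\le\mu_-(q)+\varepsilon$. By convexity, $C(-Z)\ge-Z/2$, so $\mu_-\le1-Z/2$. Therefore, throughout $D$,

$$1-P\ge Z/2-2\varepsilon. \tag{9}$$

The right endpoint of $D$ is finite, and there either $Z\to0$ or $C'\to1$. In both cases $P\to1$. So by (9), $Z$ takes every value in $(4\varepsilon,1]$ on $D$. Regarding $X$ as a function of $Z$ on this range, we obtain

$$-\frac{d\log X}{dZ}=\frac{1-C'}{C'X}=\frac{1-P}{PZ}\ge\frac{Z-4\varepsilon}{Z(2+4\varepsilon-Z)}=\frac1{1+2\varepsilon}\Big(\frac1{2+4\varepsilon-Z}-\frac{2\varepsilon}Z\Big).$$

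Integrate over $(4\varepsilon,1]$, using $X=1$ at $Z=1$ and $X\le1+\lambda$. The result is

$$(1+2\varepsilon)\log(1+\lambda)\ge\log\frac2{1+4\varepsilon}+2\varepsilon\log(4\varepsilon).$$

This is the first claim. It implies $\log\frac{1+\lambda}2\ge-2\varepsilon\log(1/\varepsilon)-O(\varepsilon)$. The second claim follows from $\log\frac{1+\lambda}2\le-\frac{1-\lambda}2$. □

**Proof of Proposition 3** All implied constants below are absolute, and $\varepsilon$ is sufficiently small.

*The cost function.* Put $H(q)=1-|q|/2$. Choose a smooth even function $A$ on $(-2,2)$ with $A(0)=A'(0)=0$ and

$$0<A''\le\frac{\varepsilon}{2H^2}.$$

We require equality on the right for $|q|\ge3/2$, and $A''\le\varepsilon^2$ for $|q|\le4/3$. Integration gives $|A'|\le\varepsilon/H$ and $A=2\varepsilon\log(1/H)+O(\varepsilon)$.

Let $q^*>0$ solve $A(q^*)=H(q^*)$, and call this common value $h$. Then $h=2\varepsilon\log(1/h)+O(\varepsilon)$, so

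$$h\sim2\varepsilon\log(1/\varepsilon),\qquad \sigma:=\varepsilon/h\to0.$$

Set $C(q)=q/2+A(q)$ on $[-q^*,q^*]$. Note that $q^*=2-2h$ and $C(q^*)=1$. Extend $C$ to a smooth, strictly convex function on $\mathbb R$ such that $C(q)-q/2$ is even, $0<C'<1$, and $\int_{q^*}^\infty(1-C')\le\varepsilon$. Its loss is $q^*-1+O(\varepsilon)=1-2h+O(\varepsilon)$, as required.

We have $D=(-q^*,q^*)$. On this interval,

$$|C'-\tfrac12|\le\sigma\le\tfrac1{10},\qquad H=\min\{X,Z\}+A\ge\max\{h,\min\{X,Z\}\}.$$

*The states visited.* Fix any population and order, and put $\nu=1-\mu$. A trader who has visited the market has reservation odds $1+O(\sigma)$. Any other trader has $x_i=z_i=y_i$. Applying Lemma 3 as in (7) and summing gives, for all $t$,

$$Z(q_t)\ge(1-O(\sigma))\nu,\qquad X(q_t)\ge(1-O(\sigma))\mu. \tag{10}$$

By monotonicity, these bounds hold throughout the interval spanned by the visited states. On that interval, therefore,

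$$C''\le\frac{\varepsilon}{2H^2}\le\frac{\sigma}{\min\{\mu,\nu\}}. \tag{11}$$

*Trading volume.* Let $V_i$ be the sum of the absolute sizes of all of $i$'s trades. We show that

$$V_i\le(2+O(\sigma))y_i. \tag{12}$$

This claim is symmetric, so in proving it we may assume $\nu\le\mu$. Let $T_t$ be the total variation of $\log\operatorname{odds}(\pi_s)$ over $0\le s\le t$.

Trader $i$'s first trade has size at most $y_i/(\frac12-\sigma)\le2.5y_i$. At its closing price $\pi$, her portfolio has value $W\le y_i+2\sigma(2.5y_i)\le1.5y_i$. With log utility, she then holds

$$z_i=\frac{(1-p_i)W}{1-\pi}\le4(1-p_i)y_i.$$

On a later visit, $x_i$ and $z_i$ move in opposite directions, and $\operatorname{odds}(\psi_i)=\operatorname{odds}(p_i)z_i/x_i$. So the change in $\log z_i$ is no larger in absolute value than the change in the market's log odds since her previous visit.

The total variation of $\log z_i$ over her later visits up to period $t$ is thus at most $T_t$. That of $z_i$ is then at most $4(1-p_i)y_i(e^{T_t}-1)$. Each unit traded changes $z_i$ by at least $0.4$, so her volume on these visits is at most

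$$10(1-p_i)y_i(e^{T_t}-1). \tag{13}$$

A trader who sells on her first visit has $p_i<0.6$, so that sale is at most $10(1-p_i)y_i$. Total sales up to period $t$ are therefore at most $10\nu e^{T_t}$. By (11), the downward price movements sum to at most $10\sigma e^{T_t}$. The upward movements exceed them by at most $\sigma$. Log odds has derivative below 5 on $[0.4,0.6]$, so

$$T_t\le105\,\sigma e^{T_t}.$$

A single period adds at most $10\sigma\le1$ to $T_t$. Hence $T_{t-1}\le1$ implies $T_t\le2$, and then $T_t\le105e^2\sigma\le1$. By induction, $T_t=O(\sigma)$ for all $t$. The bound on the first trade and (13) now give (12).

*The error.* Let $d=\sup_{t\ge0}|\pi_t-\bar\pi|\le2\sigma$, and let $W_i=\bar\pi\bar x_i+(1-\bar\pi)\bar z_i$. Every unit is traded at a price within $d$ of $\bar\pi$, so $|W_i-y_i|\le dV_i$. Log utility gives $(1-\bar\pi)\bar z_i=(1-p_i)W_i$ and $\bar\pi\bar x_i=p_iW_i$. Summing and using (12),

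$$|(1-\bar\pi)Z(\bar q)-\nu|\le(2+O(\sigma))\nu d,\qquad|\bar\pi X(\bar q)-\mu|\le(2+O(\sigma))\mu d. \tag{14}$$

In particular, $Z(\bar q)=(2+O(\sigma))\nu$ and $X(\bar q)=(2+O(\sigma))\mu$.

It remains to sharpen the bound on $d$. By symmetry, suppose that $\bar q\ge0$. Then $X(\bar q)\ge Z(\bar q)$, so $\mu\ge\frac12-O(\sigma)$. By (10), $1+q_t/2\ge X(q_t)>1/3$. Hence $q_t>-4/3$ and $\pi_t\ge\frac12-2\varepsilon^2$ for all $t$. It follows that

$$\bar\pi-\pi_t\le\frac\varepsilon{Z(\bar q)}+2\varepsilon^2\le(1+O(\sigma))\frac\varepsilon{2\nu}.$$

If $q_t>\bar q$, then $A(q_t)\ge A(\bar q)\ge0$, and $H=Z+A$ at both states. Using (10) again,

$$\pi_t-\bar\pi\le\frac\varepsilon{H(q_t)}-\frac\varepsilon{H(\bar q)}\le\frac\varepsilon{Z(q_t)}-\frac\varepsilon{Z(\bar q)}\le(1+O(\sigma))\frac\varepsilon{2\nu}.$$

Thus $d\le(1+O(\sigma))\varepsilon/(2\nu)$. The first inequality in (14) now shows that the error of (4) is at most $(1+O(\sigma))\varepsilon$. □

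**Proof of Theorem 3** For fixed $\lambda<1$, the inequality in Proposition 2 fails for small $\varepsilon$, so $E(\lambda)>0$. The designs in Proposition 3 have loss below 1 and arbitrarily small error, so $E(\lambda)=0$ for $\lambda\ge1$.

For the asymptotic formula, fix $a>0$ and set

$$\varepsilon=\frac{a(1-\lambda)}{4\log\frac1{1-\lambda}}.$$

Then $4\varepsilon\log(1/\varepsilon)=(a+o(1))(1-\lambda)$ as $\lambda\uparrow1$. If $a<1$, Proposition 2 gives $E(\lambda)\ge\varepsilon$ for $\lambda$ near 1. If $a>1$, the design in Proposition 3 has loss at most $\lambda$ for $\lambda$ near 1, so $E(\lambda)\le(1+o(1))\varepsilon$. Letting $a\to1$ completes the proof. □

## References

Adams, H., Zinsmeister, N., Salem, M., Keefer, R., & Robinson, D. (2021). *Uniswap v3 core*. White paper.

Chen, Y., & Pennock, D. M. (2007). A utility framework for bounded-loss market makers. In *Proceedings of the 23rd conference on uncertainty in artificial intelligence*.

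Dudík, M., Lahaie, S., Rogers, R., & Vaughan, J. W. (2017). A decomposition of forecast error in prediction markets. In *Advances in neural information processing systems 30*. arXiv:1702.07810.

Hanson, R. (2003). Combinatorial information market design. *Information Systems Frontiers*, *5*(1), 107–119.

Huang, M., Wang, R., & Wang, Y. (2026). Equilibrium in closed constant-function market maker economies. arXiv:2608.23915.

Manski, C. F. (2006). Interpreting the predictions of prediction markets. *Economics Letters*, *91*(3), 425–429.

Othman, A., & Sandholm, T. (2010). When do markets with simple agents fail? In *Proceedings of the 9th international conference on autonomous agents and multiagent systems*.

Pennock, D. M. (1999). *Aggregating probabilistic beliefs: Market mechanisms and graphical representations*. PhD thesis, University of Michigan.

Sethi, R., & Vaughan, J. W. (2016). Belief aggregation with automated market makers. *Computational Economics*, *48*, 155–178.

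Wolfers, J., & Zitzewitz, E. (2006). *Interpreting prediction market prices as probabilities*. NBER Working Paper 12200.

Yu, D., Gao, J., Wu, W., & Wang, Z. (2022). Price interpretability of prediction markets: A convergence analysis. arXiv:2205.08913.
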